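\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.25in,right=1.25in,top=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title[Christoffel-weighted greedy sampling]{Christoffel-weighted greedy sampling: a classification of downward closed index sets for product densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Christoffel-weighted approximate Fekete points are selected from a finite candidate set by greedy maximization of a determinant. We ask for which polynomial spaces the condition number of the resulting square matrix must tend to one as the candidates fill $\R^d$, whatever the candidates, the starting point and the resolution of ties. We answer this for every product density with finite moments and every downward closed index set. The answer does not depend on the density. There are exactly three families: spaces that are jointly affine in all variables but one, bivariate quadratics with any number of additional linear terms, and bivariate tensor-product spaces. The first two correspond to the varieties of minimal degree, and keep the property for densities that are not products. The third does not when both degrees are at least two. For every other index set, adding a few points to a generic candidate set makes some run fail by a fixed margin.
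\end{abstract}

\maketitle

\section{Introduction}

A polynomial surrogate for a function of a random parameter $y\in\R^d$ is usually fitted to point samples, and the stability of the fit depends on where those samples lie. Let $\rho$ be the density of the parameter, and let $\bpsi(y)$ list the values at $y$ of an orthonormal basis for an $N$-dimensional polynomial space. Weighting by the Christoffel function gives a design matrix $\bs V$ with unit rows $\bpsi(y)/|\bpsi(y)|$. Guo, Narayan, Yan and Zhou \cite{GNYZ} proposed to choose these rows one at a time, each time maximizing the volume that they span. They call the result Christoffel-weighted approximate Fekete points (CFP).

In one variable they prove that this method is optimal. For every density, and for all but finitely many starting points, it produces an orthogonal matrix. In several variables their result is conditional: if a point set with orthogonal $\bs V$ exists and contains the starting point, then \emph{some} resolution of ties recovers it. But ties occur along whole hypersurfaces, and in a computation they are resolved by the accidents of a finite candidate set. This suggests a question.

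\begin{quote}
\emph{For which multivariate polynomial spaces does refining the candidate set force the condition number of the CFP matrix to one?}
\end{quote}

When this happens for all candidate sets that fill $\R^d$, and for all starting points and ties, we call CFP \emph{consistent}. For densities with finite moments and downward closed index sets we prove the following.
\begin{itemize}
\item For each product density, CFP is consistent for exactly three families of index sets, and the families are the same for all such densities (Theorem \ref{thm:main}). One family contains spaces of arbitrarily large degree in arbitrarily many variables.
\item Two of the three families make up exactly the index sets for which CFP is consistent for all densities, product or not (Theorem \ref{thm:general}).
\item For a product density with $d\ge2$, the total degree spaces that qualify are the affine functions and the bivariate quadratics. No hyperbolic cross of order at least two qualifies, and a tensor-product space qualifies exactly when $d=2$ (Corollary \ref{cor:standard}).
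\end{itemize}
The negative statements are worst-case statements. They do not predict the behavior of CFP on random candidates. All results concern the square matrix of the space on which the greedy method is run.

Section \ref{sec:form} fixes notation and defines consistency. Section \ref{sec:results} states the classification, and Section \ref{sec:examples} applies it to the usual index sets. The proofs are in the appendices.

\subsection{Historical discussion}
Unweighted approximate Fekete points, computed by pivoted $QR$ factorization, were studied in \cite{SV}. The closest results to ours are the two theorems of \cite{GNYZ} described above.

A point set with orthogonal $\bs V$ is the node set of a positive cubature rule with $N$ nodes that integrates products of two basis functions. Whether such a rule exists is a separate, classical question. For total degree and the bivariate Chebyshev weight of the second kind, such rules exist in arbitrarily high degree \cite{MP}. Nonexistence for large degree is proved for classical weights on the ball in \cite{AMO}. Huang \cite{Huang} proves it for nodes in a centrally symmetric convex body of dimension at least three, under regularity assumptions on the measure. Consistency is a stronger property, and we decide it in every degree, with no regularity assumption.

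Our positive results rest on known ideas. Two of the families are spaces in which nonnegative polynomials are sums of squares, by theorems of Hilbert \cite{Hilbert} and Choi, Lam and Reznick \cite{CLR}. Blekherman, Smith and Velasco \cite{BSV} showed that this phenomenon characterizes the varieties of minimal degree, and drew the consequence for moment problems. Removing rank-one terms from a moment matrix one at a time is standard in that setting; see \cite{Hild}. For the third family we adapt an argument that Kolountzakis, Lev and Matolcsi \cite{KLM} use for exponentials. They show that maximal orthogonal sets of exponentials are complete on the square but need not be on the cube; see also \cite{LP}. Proposition \ref{prop:box} is a version of the ``Shifts'' unextendible product basis of \cite{UPB}.

The main new result is the converse: for each individual product density, nothing else works. This does not follow from \cite{BSV}. Nonnegative polynomials that are not sums of squares give a failure for \emph{some} density, and the third family shows that this need not be true of any product density.

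\section{Problem formulation}\label{sec:form}

\subsection{Notation}
Throughout, $\rho$ is a probability density on $\R^d$ with finite moments of all orders. The set $\Lambda\subset\N_0^d$ is finite and downward closed, and $N=|\Lambda|$. We discard variables that do not occur, so $\Lambda$ contains the unit multi-indices $e_1,\dots,e_d$.

Let $P(\Lambda)$ be the span of the monomials with exponents in $\Lambda$, and let $(\psi_\alpha)_{\alpha\in\Lambda}$ be an $L^2_\rho$-orthonormal basis of it. If $\rho=\prod_i\rho_i(y_i)$ we take
\[
\psi_\alpha(y)=\prod_i\varphi^i_{\alpha_i}(y_i),
\]
where the $\varphi^i_n$ are the orthonormal polynomials of $\rho_i$ with positive leading coefficients. Put
\[
\bpsi(y)=(\psi_\alpha(y))_{\alpha\in\Lambda},\qquad K(y,y')=\ip{\bpsi(y)}{\bpsi(y')},\qquad K(y)=K(y,y).
\]
We identify $p\in P(\Lambda)$ with its coefficient vector in $\R^\Lambda$, so that $\ip{p}{\bpsi(y)}=p(y)$.

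For a list $A$ of at most $N$ points, $\bs V(A)$ has rows $\bpsi(y)/\sqrt{K(y)}$ for $y\in A$, and $|\det\bs V|$ means $\sqrt{\det\bs V\bs V^T}$. By Hadamard's inequality this is at most one, with equality exactly when the rows are orthonormal. A set of $N$ points is \emph{optimal} if the spectral condition number $\kappa(\bs V)$ equals one, that is, if $\bs V$ is orthogonal.

\subsection{Greedy runs and consistency}
A \emph{run} on a candidate set $\widetilde A\subset\R^d$ starts at any $y^{(1)}\in\widetilde A$ and continues with any choices
\begin{equation}\label{eq:greedy}
y^{(n+1)}\in\argmax_{y\in\widetilde A}\big|\det\bs V(y^{(1)},\dots,y^{(n)},y)\big|,\qquad 1\le n<N.
\end{equation}
For finite $\widetilde A$ this is the pivoted $QR$ procedure of \cite[Section 4.3]{GNYZ}. A sequence of finite sets $\widetilde A_k$ \emph{fills} $\R^d$ if $\operatorname{dist}(y,\widetilde A_k)\to0$ for every $y$.

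\begin{definition}
CFP is \emph{consistent} for $(\rho,\Lambda)$ if $\kappa(\bs V(A_k))\to1$ whenever finite sets $\widetilde A_k$ fill $\R^d$ and $A_k$ is a run on $\widetilde A_k$.
\end{definition}

Candidates may lie outside the support of $\rho$. The univariate theorem of \cite{GNYZ} needs the same convention, because the optimal set through a given point can leave the support.

\section{When the greedy strategy is optimal}\label{sec:results}

\subsection{An extension property}
Let $\X\subset\R^\Lambda$ be the closure of the cone $\{\lambda\bpsi(y):\lambda\in\R,\ y\in\R^d\}$. Its unit vectors are, up to sign, the possible rows of $\bs V$ and their limits. Consider the following property.
\begin{equation}\tag{E}
\text{Every orthonormal family in $\X$ extends to an orthonormal basis of $\R^\Lambda$ in $\X$.}
\end{equation}

\begin{lemma}\label{lem:E}
CFP is consistent if and only if \textup{(E)} holds. If \textup{(E)} fails, there are $\kappa_0>1$ and a nonzero polynomial $p$ with the following property. Every finite set avoiding the zeros of $p$ can be enlarged, by fewer than $N$ points, to a candidate set on which some run has $\kappa\ge\kappa_0$.
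\end{lemma}
\begin{proof}
See Appendix \ref{app:E}.
\end{proof}

The added points may lie far from the origin. When (E) holds, the iteration with $\widetilde A=\R^d$ has supremum one at every step, so every run in which the suprema are attained is optimal.

\subsection{Product densities}
We define three types of index set, each up to a permutation of the variables.
\begin{itemize}
\item[(S)] Every $\alpha\in\Lambda$ has $\alpha_2+\dots+\alpha_d\le1$. Thus $P(\Lambda)$ consists of the functions
\[
p_1(y_1)+y_2\,p_2(y_1)+\dots+y_d\,p_d(y_1),\qquad \deg p_i\le n_i,
\]
where $n_1\ge n_i\ge0$.
\item[(V)] $P(\Lambda)$ is spanned by $1,\ y_1,\dots,y_d,\ y_1^2,\ y_1y_2,\ y_2^2$.
\item[(R)] $d=2$ and $\Lambda=\{0,\dots,a_1\}\times\{0,\dots,a_2\}$.
\end{itemize}
The letters stand for scroll, Veronese cone and rectangle. The case $d=1$ is of type (S).

\begin{theorem}\label{thm:main}
Let $\rho$ be any product density with finite moments. Let $\Lambda$ be finite and downward closed, with every variable occurring. Then CFP is consistent for $(\rho,\Lambda)$ if and only if $\Lambda$ is of type \textup{(S)}, \textup{(V)} or \textup{(R)}.
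\end{theorem}
\begin{proof}
See Appendices \ref{app:suff} and \ref{app:nec}.
\end{proof}

The necessity proof uses rows that are limits of points escaping to infinity. Once suitable rows of this kind are selected, the remaining nodes are confined to a tensor Gauss grid, or to a few lines. There, three-term recurrences and the interlacing of zeros give obstructions that hold for every density.

\subsection{General densities}
Independence of the variables is what allows type (R).

\begin{theorem}\label{thm:general}
Let $\Lambda$ be as in Theorem \ref{thm:main}. CFP is consistent for every density with finite moments if and only if $\Lambda$ is of type \textup{(S)} or \textup{(V)}. If $\Lambda$ is of type \textup{(R)} with $a_1,a_2\ge2$, there are a density and an open ball such that no optimal set meets the ball.
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

\section{Standard index sets}\label{sec:examples}

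The experiments in \cite{GNYZ} start from the total degree sets $\{|\alpha|\le k\}$ and the hyperbolic crosses $\{\prod_i(\alpha_i+1)\le k+1\}$.

\begin{corollary}\label{cor:standard}
Let $d\ge2$ and $k\ge1$, and let $\rho$ be a product density with finite moments. CFP is consistent
\begin{enumerate}
\item for total degree $k$ exactly when $k=1$ or $d=k=2$;
\item for the hyperbolic cross of order $k$ exactly when $k=1$;
\item for $\prod_i\{0,\dots,a_i\}$, with all $a_i\ge1$, exactly when $d=2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $k=1$ the first two sets are of type (S). For $k\ge2$ they contain every $2e_i$ and are not boxes. So only type (V) with $d=k=2$ is possible, and that hyperbolic cross lacks $e_1+e_2$. A box with $d\ge3$ contains every $e_i+e_j$ with $i\ne j$, so it is of none of the three types.
\end{proof}

In particular, consistency fails for the spaces of \cite{MP} of degree at least three, although optimal sets exist there. For boxes, the failure can be seen with exact maximization and without distant points.

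\begin{proposition}\label{prop:box}
Let $\rho$ be a product density with finite moments, and let $\Lambda=\prod_{i=1}^d\{0,\dots,a_i\}$ with $d\ge3$ and all $a_i\ge1$. The iteration \eqref{eq:greedy} on $\R^d$ has an initial segment, starting in an optimal set, every completion of which has $|\det\bs V|\le e^{-cN}$. The constant $c>0$ depends only on $\rho_i$ and $a_i$ for $i\le3$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:box}.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:E}}\label{app:E}

Assume (E), and take runs on sets that fill $\R^d$. Every subsequence has a further subsequence along which the rows converge to unit vectors $u_1,\dots,u_N\in\X$. Suppose that $u_1,\dots,u_m$ are orthonormal and $m<N$. By (E), some unit vector $v\in\X$ is orthogonal to them. There are candidates whose rows tend to $\pm v$, so the maximum in \eqref{eq:greedy} with $n=m$ tends to one. Hence $u_1,\dots,u_{m+1}$ are orthonormal. By induction the limit matrix is orthogonal, and therefore $\kappa\to1$.

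Now let $u_1,\dots,u_m$ be a maximal orthonormal family in $\X$ with $m<N$. By compactness, every unit vector of $\X$ is within distance $\theta$ of its span, for some $\theta<1$. Put $p(y)=\ip{u_1}{\bpsi(y)}$, and let $C$ be a finite set on which $p\neq0$. Add points $y^{(1)},\dots,y^{(m)}$ whose rows are within $\varepsilon$ of $\pm u_1,\dots,\pm u_m$.

As $\varepsilon\to0$, the determinant of any subset of the added points tends to one. The determinant of a set containing $y^{(1)}$ and a point of $C$ stays bounded away from one, since it is at most the determinant of that pair. So for small $\varepsilon$, a run started at $y^{(1)}$ selects the added points first. Its next row is within $(1+\theta)/2$ of the span of the earlier rows, which bounds the least singular value from above. The largest singular value is at least one. Thus $\kappa\ge\kappa_0:=2/(1+\theta)$. Sets $C$ of this kind can fill $\R^d$, so CFP is not consistent. \qed

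\section{Proof of Theorem \ref{thm:main}: sufficiency}\label{app:suff}

\subsection{Types (S) and (V)}\label{app:SV}
Here $\rho$ need not be a product. Let $W$ be the span of the products of two elements of $P(\Lambda)$. We use two classical facts.
\begin{itemize}
\item A nonnegative bivariate polynomial of degree at most four is a sum of squares of polynomials of degree at most two \cite{Hilbert}.
\item A real symmetric polynomial matrix $M(t)$ that is positive semidefinite for all $t\in\R$ equals $G(t)^TG(t)$ for some real, possibly rectangular, polynomial matrix $G$ \cite{CLR}.
\end{itemize}
They imply that every nonnegative $p\in W$ is a sum of squares from $P(\Lambda)$.

In type (S), write $p=v^TM(y_1)v$ with $v=(1,y_2,\dots,y_d)$. Then $M$ is positive semidefinite. Since $\deg M_{ii}\le2n_i$, column $i$ of $G$ has degree at most $n_i$, and $p=|Gv|^2$ is the required sum.

In type (V), write $p=z^TMz+2z^Tb+c$ with $z=(y_3,\dots,y_d)$. Here $M$ is constant, and $b$ and $c$ have degrees at most two and four in $(y_1,y_2)$. Nonnegativity makes $M$ positive semidefinite and puts $b$ in its range. With the pseudoinverse $M^+$,
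\[
p=|M^{1/2}(z+M^+b)|^2+(c-b^TM^+b),
\]
and the last term is a nonnegative bivariate polynomial of degree at most four.

Suppose that $u_1,\dots,u_m$ is a maximal orthonormal family in $\X$ with $m<N$. Let $\Pi$ project onto its orthogonal complement. Then $|\Pi u|^2\le\theta|u|^2$ on $\X$ for some $\theta<1$. So $\bpsi^T(\theta I-\Pi)\bpsi$ is nonnegative, and equals $\bpsi^TS\bpsi$ with $S$ positive semidefinite.

The quadratic form of $D=\theta I-\Pi-S$ vanishes on $\X$. Integrating $\bpsi^TD\bpsi$ against $\rho$ gives $\tr D=0$. Hence
\[
0=\tr D-\sum_ju_j^TDu_j=\tr(D\Pi)\le(\theta-1)(N-m)<0.
\]
This contradiction proves (E).

\subsection{Type (R)}\label{app:R}
First let $d=1$ and $\Lambda=\{0,\dots,a\}$. The directions in $\X$ are those of the $\bpsi(t)$ and of the last coordinate vector. A nonzero polynomial is orthogonal to $\bpsi(t)$ when it vanishes at $t$, and to the last coordinate vector when its degree is below $a$. So it is orthogonal to at most $a$ directions. Since (E) holds, the directions split into \emph{classes} of size $a+1$, and two distinct directions are orthogonal exactly when they share a class. This is essentially \cite[Lemma 3.1]{GNYZ}.

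For type (R) and a product density, $\X$ consists of the tensors $u\otimes v$ with factors in the two univariate cones. In an orthonormal family, any two members have first factors in one class or second factors in one class.

Suppose that two of the first factors lie in different classes. The corresponding second factors then share a class. Any other first factor differs in class from one of the two, so all second factors lie in that same class. By symmetry we may therefore assume that all first factors lie in one class. For each direction $u$ in this class, the second factors paired with $u$ are orthonormal. Completing each of these families, including the empty ones, gives a basis. \qed

\section{Proof of Theorem \ref{thm:main}: necessity}\label{app:nec}

Throughout this appendix $\rho$ is a product and (E) holds. After affine changes of the variables, $\varphi^i_1(t)=t$. Put
\[
a_i=\max_{\alpha\in\Lambda}\alpha_i,\qquad T_i=\{\alpha\in\Lambda:\alpha_i=a_i\},\qquad B=\prod_i\{0,\dots,a_i-1\}.
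\]
Let $H=\{i:a_i\ge2\}$, and call the other variables \emph{linear}.

The \emph{Gauss nodes} of variable $i$ are the zeros of $\varphi^i_{a_i}$. Let $g_i$ be the largest, and let $\ell_i$ be the Lagrange polynomial on these nodes with $\ell_i(g_i)=1$. By interlacing, $\varphi^i_n(t)>0$ for $t\ge g_i$ and $n<a_i$.

For $F\subset\Lambda$, let $\R^F$ be the coordinate subspace and $\Pi_F$ the projection onto it. The coordinate vectors are $\delta_\alpha$. A \emph{vertex} is a vertex of $\conv\Lambda$. We omit the normalization of basis vectors when it is harmless.

\subsection{Points at infinity}
Every nonzero $u\in\X$ is a limit of vectors $\lambda_n\bpsi(y^{(n)})$. After passing to a subsequence, there is a set $I$ of variables such that $|y^{(n)}_i|\to\infty$ for $i\in I$ and $y^{(n)}_i\to y_i\in\R$ for $i\notin I$. Let $\alpha_I$ denote $\alpha$ with the entries outside $I$ set to zero.

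\begin{lemma}\label{lem:inf}
With this notation:
\begin{enumerate}
\item[(a)] $u_\alpha=u_{\alpha_I}\prod_{i\notin I}\varphi^i_{\alpha_i}(y_i)$.
\item[(b)] If $u_\alpha\ne0$ and $\alpha+e_i\in\Lambda$, then $i\notin I$.
\item[(c)] If $u_\alpha\neq0$, then $\alpha_I$ is a convex combination of vertices $v$ that are supported in $I$ and have $u_v\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. Part (b) holds because $\psi_\alpha/\psi_{\alpha+e_i}\to0$ as $|y_i|\to\infty$.

For (c), write $\alpha_I=\sum_v\theta_vv$ as a convex combination of vertices with all $\theta_v>0$. These vertices are supported in $I$. For $\beta\in\Lambda$ supported in $I$, the scaled monomial $\lambda_n(y^{(n)})^\beta$ tends to a positive multiple of $u_\beta$. Now use $u_{\alpha_I}\ne0$ and the identity $|\lambda y^{\alpha_I}|=\prod_v|\lambda y^v|^{\theta_v}$.
\end{proof}

In particular $u_0\ne0$ exactly when $I=\emptyset$. In that case $u=u_0\bpsi(y)$, and we call $u$ \emph{finite}, located at $y$.

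An \emph{$\X$-basis} of a subspace is an orthonormal basis contained in $\X$. A subspace is \emph{admissible} if it has one. For a vertex $v\ne0$ put $F_v=\{\alpha\in\Lambda:\alpha\ge v\}$. Note that $T_i=F_{a_ie_i}$.

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item[(a)] Admissible subspaces are closed under orthogonal complements, orthogonal sums and orthogonal differences. If $U$ is admissible, every orthonormal family in $\X\cap U$ extends to an $\X$-basis of $U$.
\item[(b)] $\Pi_{F_v}\X\subset\X$. The space $\R^F$ is admissible for every $F$ in the Boolean algebra generated by the sets $F_v$.
\item[(c)] If $i$ is linear, then \textup{(E)} holds for the set $\Lambda\setminus T_i$ in the other $d-1$ variables.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Complements are admissible by (E), and orthogonal sums are admissible trivially. For $U'\subset U$ we have $U\ominus U'=(U^\perp\oplus U')^\perp$. For the last claim, adjoin an $\X$-basis of $U^\perp$ and apply (E).

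(b) Let $I$ be the support of $v$. Choose $\omega\in\R^I$ so that $v$ uniquely maximizes $\omega\cdot\beta$ among the $\beta\in\Lambda$ supported in $I$. Since $v-e_i\in\Lambda$ for $i\in I$, all $\omega_i$ are positive. Hence $F_v=\{\alpha\in\Lambda:\alpha_I=v\}$. Given $y$, replace $y_i$ by $\tau^{\omega_i}$ for $i\in I$. As $\tau\to\infty$, the vector $\bpsi/\psi_v$ tends to a vector of which $\Pi_{F_v}\bpsi(y)$ is a multiple. So $\Pi_{F_v}\X\subset\X$.

Suppose that $\Pi_F\X\subset\X$. Extend a maximal orthonormal family in $\X\cap\R^F$ to an $\X$-basis of $\R^\Lambda$. The projections of the new vectors lie in $\X\cap\R^F$ and are orthogonal to the family, so they vanish. Thus the family spans $\R^F$.

The sets with $\Pi_F\X\subset\X$ are closed under intersection. The sets with $\R^F$ admissible are closed under complement and disjoint union. Dynkin's $\pi$--$\lambda$ theorem gives the claim.

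(c) The projection $\Pi_{\Lambda\setminus T_i}$ acts on $\bpsi(y)$ by setting $y_i=0$. So the cone of the smaller index set is $\X\cap\R^{\Lambda\setminus T_i}$, and (a) and (b) apply.
\end{proof}

We refer to (c) as \emph{deleting} a linear variable. Every subspace called $U$ below is admissible by this lemma.

\subsection{The index set contains a box}

\begin{lemma}\label{lem:box}
$B\subset\Lambda$, and $B$ contains no nonzero vertex.
\end{lemma}
\begin{proof}
Let $L=\Lambda\setminus\bigcup_{v\neq0}F_v$. This is a downward closed subset of $B$, and it contains $ne_i$ for $n<a_i$. We must show that $L=B$.

By Lemma \ref{lem:inf}(c), every nonzero $u\in\X\cap\R^L$ is finite. The coordinates of its location are Gauss nodes, because $u_{a_ie_i}=0$. By Parseval's identity, the locations $y^{(l)}$ of any $\X$-basis of $\R^L$ satisfy
\begin{equation}\label{eq:rule}
\sum_l\frac{f(y^{(l)})\,f^*(y^{(l)})}{K(y^{(l)})}=\int ff^*\rho,\qquad f,f^*\in P(L).
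\end{equation}

\emph{Step 1: a distinguished node.} Suppose that $L\ne B$. Take a minimal set $J$ of variables that supports an element of $B\setminus L$. Then $|J|\ge2$ and $J\subset H$. Say $1\in J$, and write $a=a_1$, $g=g_1$ and $\varphi_m=\varphi^1_m$. The index $\beta=\sum_{j\in J\setminus\{1\}}(a_j-1)e_j$ lies in $L$, but $\beta+(a-1)e_1$ does not.

Apply \eqref{eq:rule} to $\ell_1$ and $\prod_{j\in J\setminus\{1\}}\ell_j$. The integral is a product of Gauss weights and is positive. So some node $(g,z)$ has $j$th coordinate $g_j$ for every $j\in J$. Since $\psi_\beta$ is positive there, the numbers $c_m=\sum_{(m,\gamma)\in L}\psi_\gamma(z)^2$ satisfy
\begin{equation}\label{eq:cm}
c_0\ge c_1\ge\dots\ge c_{a-1},\qquad c_0>c_{a-1}.
\end{equation}

\emph{Step 2: moving one node in from infinity.} We have $\bpsi(g,z)\in\R^L$, and $\varphi_m(g)\ne0$ for $m<a$. Hence $\bpsi(t,z)$ is supported in $L\cup T_1$ for every $t$. Write $\Pi_{T_1}\bpsi(t,z)=\varphi_a(t)p$, where $p\in\X$ and $p_{ae_1}=1$. Put $U=\R^L\oplus\R p$.

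If $\bpsi(x,z')\in U$, its component on $T_1$ is $\varphi_a(x)p$. So for bounded $(x,z')$ of this kind and $t\to\infty$,
\begin{equation}\label{eq:exp}
K\big((t,z),(x,z')\big)=|p|^2\varphi_a(t)\varphi_a(x)+\varphi_{a-1}(t)\varphi_{a-1}(x)h(z')+O(t^{a-2}),
\end{equation}
where $h(z')=\sum_{(a-1,\gamma)\in L}\psi_\gamma(z)\psi_\gamma(z')$. For $z'=z$ the left side has a zero $x_0(t)$ that tends to $g$. Extend $\bpsi(t,z)$ and $\bpsi(x_0(t),z)$ to an $\X$-basis of $U$.

Let $t\to\infty$ along a sequence for which these bases converge. The first vector tends to $p/|p|$. So the others tend to an $\X$-basis of $\R^L$, located at points $y^{(l)}=(x_l,z_l)$ with $y^{(0)}=(g,z)$. For large $t$ they are therefore finite. Their last $d-1$ coordinates are Gauss nodes, because they lie in $U$. So they are eventually located at points $(x_l(t),z_l)$ with $x_l(t)\to x_l$.

Put $\varepsilon=-\varphi_{a-1}(t)/(|p|^2\varphi_a(t))$, which has exact order $1/t$. Let $r$ be the polynomial of degree below $a$ that interpolates $\varphi_{a-1}/\varphi_a'$ at the Gauss nodes. Orthogonality to $\bpsi(t,z)$ and \eqref{eq:exp} give
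\[
x_l(t)-x_l=\varepsilon\,r(x_l)h(z_l)+o(\varepsilon).
\]

\emph{Step 3: the first variation.} For $f\in P(L)$, Parseval's identity for $f$ and $1$ gives
\[
\int f\rho=\sum_l(f/K)(x_l(t),z_l)+(f/K)(t,z).
\]
The last term is $O(t^{-a-1})=o(\varepsilon)$. Subtract the limiting identity and divide by $\varepsilon$. This gives
\[
\sum_lr(x_l)h(z_l)\,\partial_1(f/K)(y^{(l)})=0.
\]
Take $f=K(y^{(0)},\cdot)$, which vanishes at $y^{(l)}$ for $l\ne0$. Both $rh$ and $\partial_1f$ lie in $P(L)$, so \eqref{eq:rule} yields
\[
r(g)h(z)\frac{\partial_1K}{K}(y^{(0)})=\int rh\,\partial_1f\,\rho=h(z)\sum_{m<a}\varphi_m(g)\int r\varphi_m'\rho_1.
\]
Here $\partial_1K$ is the derivative of the diagonal function $K(y)$. Since $r(g)h(z)\neq0$, the quotient $(\partial_1K/K)(y^{(0)})$ depends only on $\rho_1$ and $a$.

Steps 2 and 3 also apply to the univariate set $\{0,\dots,a\}$, which satisfies (E) by Appendix \ref{app:suff}. Equating the two quotients gives
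\[
\frac{\sum_{m<a}c_m\varphi_m(g)^2\theta_m}{\sum_{m<a}c_m\varphi_m(g)^2}=\frac{\sum_{m<a}\varphi_m(g)^2\theta_m}{\sum_{m<a}\varphi_m(g)^2},\qquad\theta_m=\frac{\varphi_m'(g)}{\varphi_m(g)}.
\]
Equivalently,
\[
\sum_{m<n<a}\varphi_m(g)^2\varphi_n(g)^2(c_m-c_n)(\theta_n-\theta_m)=0.
\]
But $\theta_m$ is the sum of $1/(g-x)$ over the zeros $x$ of $\varphi_m$. By interlacing it is strictly increasing for $0\le m<a$. This contradicts \eqref{eq:cm}.
\end{proof}

\subsection{Isolating a line}
For distinct variables $i$ and $j$ let
\[
m_{ij}=\max\{m:a_ie_i+me_j\in\Lambda\}.
\]
Write $i\to j$ if $m_{ij}\ge1$. Write $i\sim j$, and call the pair \emph{adjacent}, if $m_{ij}=a_j$. Adjacency is symmetric and implies arrows in both directions.

We now write $y=(s,z)$ with $s=y_1$, and abbreviate $a=a_1$ and $\varphi_m=\varphi^1_m$. Then
\[
K\big((s,z),(s',z')\big)=\sum_{m=0}^a\varphi_m(s)\varphi_m(s')K_m(z,z'),\qquad K_m(z,z')=\sum_{(m,\beta)\in\Lambda}\psi_\beta(z)\psi_\beta(z').
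\]

\begin{lemma}\label{lem:finite}
Let $u\in\X$ have $u_{ae_1}\ne0$, and let $u$ vanish on $T_k$ for every $k\ne1$ with $1\not\to k$. Then $u$ is finite or is supported in $T_1$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:inf}(b), $I$ contains no $j$ with $1\to j$. Suppose that $I\ne\emptyset$ and $u_\alpha\ne0$. The vertices in Lemma \ref{lem:inf}(c) are nonzero, so by Lemma \ref{lem:box} each lies in some $T_i$ with $i\in I$. The hypothesis forces $i=1$. Hence $\alpha_1=a$.
\end{proof}

We say that an admissible subspace $U$ \emph{isolates} $z\in\R^{d-1}$ if it contains $\R^B$ and every $\bpsi(s,z)$, and there are polynomials $h,f$ in $y_2,\dots,y_d$ such that:
\begin{itemize}
\item $\varphi_ah\in\R^{T_1}$, $f\in P(B)$ and $h(z)f(z)\neq0$;
\item if $u\in\X\cap U$ and $\ip{u}{\varphi_ah}\ip{u}{qf}\ne0$ for some polynomial $q(y_1)$ of degree below $a$, then $u$ is finite and located at a point $(s,z)$.
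\end{itemize}

\begin{lemma}\label{lem:line}
Suppose that $U$ isolates $z$.
\begin{enumerate}
\item[(a)] $K_0(z,z)=\dots=K_{a-1}(z,z)$.
\item[(b)] Let $u\in\X\cap U$ not be a multiple of any $\bpsi(s,z)$. If $s\mapsto\ip{u}{\bpsi(s,z)}$ has a real zero that is not a Gauss node, then it vanishes identically.
\item[(c)] If $z'\ne z$ and $U$ contains every $\bpsi(s,z')$, then $K_0(z,z')K_a(z,z')=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an $\X$-basis of $U$ that contains $\bpsi(s,z)$, where $\varphi_a(s)\ne0$. Let $(s_l,z)$ be the locations of its members on this line, and put $w_l=1/K(s_l,z)$, where $K$ is the diagonal function. The vector $qf$ lies in $\R^B\subset U$ and is orthogonal to $\varphi_ah$. So Parseval's identity gives
\[
\sum_lw_l\varphi_a(s_l)q(s_l)=0\qquad(\deg q<a).
\]
Evaluations at $a$ or fewer points are independent on these polynomials $q$. Hence the basis has at least $a+1$ members on the line. It has exactly $a+1$, since the $\bpsi(s,z)$ span a space of that dimension.

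(a) Put $c_m=K_m(z,z)>0$. The square matrix with entries $\sqrt{w_lc_m}\,\varphi_m(s_l)$ has orthonormal rows, so $\sum_lw_l\varphi_m(s_l)\varphi_n(s_l)=\delta_{mn}/c_m$. For $m\le a-2$, evaluate $\sum_lw_ls_l\varphi_m(s_l)\varphi_{m+1}(s_l)$ by applying the three-term recurrence to either factor. The two results are $b/c_{m+1}$ and $b/c_m$, with the same recurrence coefficient $b>0$.

(b) Choose the basis to contain both $u$ and $\bpsi(s,z)$, where $s$ is the given zero. The polynomial then has $a+1$ zeros and degree at most $a$.

(c) Suppose that $K_a(z,z')\ne0$. For large $s'$, the polynomial $s\mapsto K((s,z),(s',z'))$ is nonzero and has a real zero near $g_1$. By (b), this zero is $g_1$ itself. So $\sum_m\varphi_m(g_1)K_m(z,z')\varphi_m(s')=0$ for all large $s'$, which gives $K_0(z,z')=0$.
\end{proof}

\subsection{Pairs of variables}

\begin{lemma}\label{lem:pairs}
\begin{enumerate}
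\item[(a)] Let $i\to j$. If $\beta\in\Lambda$ has $\beta_i=0$ and $\beta_l<a_l$ for $l\ne i,j$, then $\beta+(a_i-1)e_i\in\Lambda$.
\item[(b)] If $i\to j$ and $j\to i$, then $i\sim j$.
\item[(c)] Let $i,j\in H$ be distinct and not adjacent. Then there is no arrow between them, and the part of $\Lambda$ supported in $\{i,j\}$ is the total degree set of order two.
\item[(d)] No three variables in $H$ are pairwise nonadjacent.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $i=1$, $j=2$ and $z=(t,g_3,\dots,g_d)$ with $t>g_2$. Write $\Pi_{T_1}\bpsi(s,z)=\varphi_a(s)p$, and put
\[
U=\R^{\Lambda\setminus(T_1\cup T_3\cup\dots\cup T_d)}\oplus\R p.
\]
We claim that $U$ isolates $z$, with $h=1$ and $f=\ell_3\cdots\ell_d$. Let $u\in\X\cap U$ have $u_{ae_1}\ip{u}{qf}\ne0$. It is finite by Lemma \ref{lem:finite}. Its coordinates $y_l$ with $l\ge3$ are Gauss nodes, and $f\ne0$ forces $y_l=g_l$. Finally $y_2=u_{ae_1+e_2}/u_{ae_1}=t$.

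Lemma \ref{lem:line}(a) now gives $K_0(z,z)=K_{a-1}(z,z)$. Since $\psi_\beta(z)>0$, the claim follows.

(b) Suppose not. Then $T_i$ and $T_j$ are disjoint. Take $y$ with $y_i>g_i$ and $y_j>g_j$. Put $p_i=\Pi_{T_i}\bpsi(y)$, $p_j=\Pi_{T_j}\bpsi(y)$ and
\[
U=\R^{\Lambda\setminus(T_i\cup T_j)}\oplus\R p_i\oplus\R p_j.
\]
Let $u\in\X\cap U$ have $\ip{u}{p_i}\ip{u}{p_j}\ne0$. Then $u_{a_ie_i}$ and $u_{a_je_j}$ are nonzero. Lemma \ref{lem:inf}(b) gives $i,j\notin I$, and Lemma \ref{lem:inf}(a) then shows that $u$ is finite.

The ratios $u_{a_ie_i+e_j}/u_{a_ie_i}$ and $u_{a_je_j+e_i}/u_{a_je_j}$ show that the location of $u$ agrees with $y$ in coordinates $i$ and $j$. So its components on $T_i$ and $T_j$ are $u_0p_i$ and $u_0p_j$, and $\ip{u}{p_i}\ip{u}{p_j}>0$. Summing over an $\X$-basis of $U$ that contains $\bpsi(y)$ gives $\ip{p_i}{p_j}>0$, which is false.

(c) If $i\to j$, then (a) with $\beta=a_je_j$ gives $j\to i$, and (b) gives $i\sim j$. So there is no arrow. The part of $\Lambda$ in question therefore consists of the corresponding part of $B$, together with $a_ie_i$ and $a_je_j$. Unless $a_i=a_j=2$, the index $(a_i-1)e_i+(a_j-1)e_j$ uniquely maximizes $\alpha_i/a_i+\alpha_j/a_j$ on this part. It is then a vertex, contrary to Lemma \ref{lem:box}.

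(d) The part of $\Lambda$ in three such variables would be $\{0,1\}^3$ together with the three indices $2e_i$. Then $(1,1,1)$ would be a vertex in $B$.
\end{proof}

\subsection{Triples of variables}
We write $K_{m,n}(\xi,\xi')=\sum_{(m,n,\gamma)\in\Lambda}\psi_\gamma(\xi)\psi_\gamma(\xi')$ for the kernels in the variables $y_3,\dots,y_d$.

\begin{lemma}\label{lem:arrow}
If $i\to j$ and $k\in H\setminus\{i,j\}$, then $j\to k$.
\end{lemma}
\begin{proof}
Take $(i,j,k)=(1,2,3)$, put $\mu=m_{12}$, and suppose that $2\not\to3$.

\emph{Step 1: $ae_1+\mu e_2+e_3\in\Lambda$.} Suppose not. Let $\xi=(g_3,\dots,g_d)$, and obtain $\xi'$ by replacing $g_3$ with another Gauss node. Neither $K_{a,\mu}$ nor $K_{0,a_2}$ involves $y_3$, so both are at least one at $(\xi,\xi')$. For $z=(t,\xi)$ and $z'=(t',\xi')$ we have
\[
K_m(z,z')=\sum_n\varphi^2_n(t)\varphi^2_n(t')K_{m,n}(\xi,\xi').
\]
The top terms dominate, so
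\begin{equation}\label{eq:nonzero}
K_0(z,z')K_a(z,z')\ne0\qquad\text{when $|t|$ and $|t'|$ are large.}
\end{equation}

Choose $\zeta$ so that $K_{a,n}(\zeta,\xi)$ and $K_{a,n}(\zeta,\xi')$ are nonzero for $n=\mu-1,\mu$. This is possible because each is a nonzero polynomial in $\zeta$. Let $\eta$ approach a zero of $\varphi^2_\mu$ without reaching it. The polynomial
\[
R(t)=K_a\big((\eta,\zeta),(t,\xi)\big)
\]
has degree $\mu$ and tends to a polynomial of degree exactly $\mu-1$. So exactly one of its roots tends to infinity, and that root is real. The same holds with $\xi'$ in place of $\xi$. Fix $\eta$ so that these two roots $t$ and $t'$ satisfy \eqref{eq:nonzero}.

Write $\Pi_{T_1}\bpsi(s,\eta,\zeta)=\varphi_a(s)p$, and put
\[
U=\R^{\Lambda\setminus(T_1\cup T_3\cup\dots\cup T_d)}\oplus(\R^{T_1}\ominus\R p).
\]
This space contains every $\bpsi(s,z)$ and $\bpsi(s,z')$. Take $h=1$, and let $f$ be $\ell_3\cdots\ell_d$ times the product of $y_2-\tau$ over the real roots $\tau\ne t$ of $R$. There are fewer than $a_2$ such roots, so $f\in P(B)$.

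A vector $u\in\X\cap U$ with $u_{ae_1}\ip{u}{qf}\ne0$ is finite by Lemma \ref{lem:finite}. Its last $d-2$ coordinates are $\xi$. Its second coordinate is a root of $R$, and so equals $t$. Thus $U$ isolates $z$, and Lemma \ref{lem:line}(c) contradicts \eqref{eq:nonzero}.

\emph{Step 2: reduction to one index set.} Step 1 and $2\not\to3$ give $\mu<a_2$. So $2\in H$ and $1\not\sim2$. Since $1\to2$, Lemma \ref{lem:pairs}(c) shows that variable $1$ is linear. In particular, the present lemma is proved whenever $i\in H$.

Lemma \ref{lem:pairs}(c) also gives $a_2=a_3=2$ and $3\not\to2$, so $m_{12}=1$. Step 1 shows that $1\to3$. Exchanging variables $2$ and $3$ in the argument then gives $m_{13}=1$.

By the case already proved, a further variable in $H$ could have no arrow to $2$ or $3$. This would contradict Lemma \ref{lem:pairs}(d), so $H=\{2,3\}$. After deleting the other linear variables,
\[
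\Lambda=\{000,010,001,020,011,002\}\cup\{100,110,101,111\}.
\]

\emph{Step 3: this set fails.} Fix $t>g_2$, and note that $g_2,g_3>0$. The vectors $\delta_{002}$ and $t\delta_{101}-\delta_{111}$ lie in $\X$, by Lemma \ref{lem:adm}(b) for the vertices $002$ and $101$. Let $U$ be their orthogonal complement. Its finite points satisfy $\varphi^3_2(y_3)=0$ and $y_1y_3(t-y_2)=0$. With Lemma \ref{lem:finite}, this shows that $U$ isolates $z=(t,g_3)$, using $h=1$ and $f=\ell_3$.

Let $\gamma$ be the leading coefficient of $\varphi^2_2$. Then
\[
u=\lim_{\tau\to\infty}\frac{\bpsi(\gamma\tau,\tau,0)}{\gamma\tau^2}=\delta_{020}+\delta_{110}
\]
lies in $\X\cap U$. The nonzero polynomial $\ip{u}{\bpsi(s,z)}=\varphi^2_2(t)+st$ has a root $s\ne0$. This contradicts Lemma \ref{lem:line}(b).
\end{proof}

\begin{lemma}\label{lem:triangle}
Suppose that any two variables in $H$ are adjacent. Let $i,j,k$ be distinct, with $i\to j$ and $i\to k$. Then $j\not\sim k$. If $i$ is linear, then also $j\not\to k$.
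\end{lemma}
\begin{proof}
We first show that every $u\in\X$ with a nonzero entry in $B$ is finite. Let $j'\in H$. Start from $a_{j'}e_{j'}$, and apply Lemma \ref{lem:pairs}(a) once for each other variable in $H$. This gives $B+e_{j'}\subset\Lambda$. So if $u_\beta\ne0$ with $\beta\in B$, then $I$ contains only linear variables. Hence $\beta_I=0$ and $u_0\ne0$.

Take $(i,j,k)=(1,2,3)$, and suppose that the conclusion fails. Put $T=T_1\cup T_4\cup\dots\cup T_d$. If $2\sim3$, let
\[
U_0=\R^{\Lambda\setminus(T\cup(T_2\cap T_3))}.
\]
Otherwise $a_1=1$ and $2\to3$, and we let
\[
U_0=\R^{\Lambda\setminus(T\cup T_2)}\oplus\R\,\Pi_{T_2}\bpsi(0,g_2+1,g_3,\dots,g_d).
\]
In both cases $U_0$ is admissible and $\R^B\subset U_0\subset\R^{\Lambda\setminus T_1}$. It also has the following two properties.
\begin{itemize}
\item[(i)] $U_0$ contains $\Pi_{\Lambda\setminus T_1}\bpsi(s,z)$ whenever $z$ has the form $(t,g_3,g_4,\dots,g_d)$ or $(g_2,t',g_4,\dots,g_d)$.
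\item[(ii)] If $\Pi_{\Lambda\setminus T_1}\bpsi(y)\in U_0$, then $y_4,\dots,y_d$ are Gauss nodes, and so is at least one of $y_2,y_3$.
\end{itemize}
The last assertion follows in the first case from the entry $a_2e_2+a_3e_3$. In the second case it follows from the ratio of the entries $a_2e_2+e_3$ and $a_2e_2$.

Let $\eta=(\eta_2,\eta_3,g_4,\dots,g_d)$, where $\eta_2$ and $\eta_3$ lie slightly below the largest zeros of $\varphi^2_{m_{12}}$ and $\varphi^3_{m_{13}}$. Consider
\[
R(t)=K_a\big(\eta,(t,g_3,\dots,g_d)\big).
\]
When $\eta_2$ and $\eta_3$ equal those zeros, both $R(g_2)$ and $K_{a,m_{12}}\big((\eta_3,g_4,\dots),(g_3,g_4,\dots)\big)$ are sums of nonnegative terms, one of which is $1$. So both are positive for our $\eta$. Since $\varphi^2_{m_{12}}(\eta_2)<0$, the leading coefficient of $R$ is negative. Thus $R$ has a root $t>g_2$. In the same way, $K_a(\eta,(g_2,t',g_4,\dots,g_d))=0$ for some $t'>g_3$.

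Put $z=(t,g_3,\dots,g_d)$ and $z'=(g_2,t',g_4,\dots,g_d)$. All basis polynomials in $y_2,\dots,y_d$ are nonnegative at $z$ and $z'$, so
\[
K_0(z,z')\ge1,\qquad K_a(z,z')\ge1.
\]
Write $\Pi_{T_1}\bpsi(s,\eta)=\varphi_a(s)p$, and let $U=U_0\oplus(\R^{T_1}\ominus\R p)$. By (i), it contains every $\bpsi(s,z)$ and $\bpsi(s,z')$.

Form the product of $y_2-\tau$ over the Gauss nodes $\tau$ of variable $2$ and the real roots $\tau\ne t$ of $R$. It has at most $a_2+m_{12}-1$ factors. Split it as $hf_2$ with $\deg h\le m_{12}$ and $\deg f_2<a_2$, and put $f=f_2\ell_3\cdots\ell_d$.

Let $u\in\X\cap U$ have $\ip{u}{\varphi_ah}\ip{u}{qf}\ne0$. It is finite by the first paragraph, and its coordinate $y_2$ is not a Gauss node. By (ii) and $f\ne0$, we get $y_l=g_l$ for $l\ge3$. Then $R(y_2)=0$, so $y_2=t$. Hence $U$ isolates $z$, which contradicts Lemma \ref{lem:line}(c).
\end{proof}

\subsection{Two remaining obstructions}

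\begin{lemma}\label{lem:cone}
Property \textup{(E)} fails if $a,b\ge2$, $0\le m\le a$ and
\[
\Lambda=\big(\{0,\dots,a\}\times\{0,\dots,b\}\times\{0\}\big)\cup\big(\{0,\dots,m\}\times\{0\}\times\{1\}\big).
\]
\end{lemma}
\begin{proof}
Assume (E). Take distinct $s_1,s_2>g_1$, and put $k_n=\sum_{l\le n}\varphi^1_l(s_1)\varphi^1_l(s_2)>0$ for $n\le a$. Choose $\sigma_1,\sigma_2$ with $k_a+\sigma_1\sigma_2k_m=0$. For $\nu=1,2$ define
\[
\Gamma_\nu(t)=\bpsi\big(s_\nu,\,t,\,\sigma_\nu\varphi^2_b(t)\big).
\]
With $F=T_2\cup T_3$ we have $\Pi_F\Gamma_\nu(t)=\varphi^2_b(t)p_\nu$, where $p_\nu=\lim_{t\to\infty}\Gamma_\nu(t)/\varphi^2_b(t)$ lies in $\X$. Our choice makes $p_1$ and $p_2$ orthogonal. Put $U=\R^{\Lambda\setminus F}\oplus\R p_1\oplus\R p_2$.

Let $u\in\X\cap U$ have $\Pi_Fu=\lambda_1p_1+\lambda_2p_2$ with $\lambda_2\ne0$. The vector $\Pi_{T_2}u$ belongs to the univariate cone of degree $a$. Since $a\ge2$, any three distinct directions in that cone are independent. So $\lambda_1=0$. If $2\in I$, then $u=\lambda_2p_2$ by Lemma \ref{lem:inf}(b). Otherwise $u$ is finite, because $u_{be_2}\ne0$. The ratios of $u_{be_2+e_1}$ and $u_{e_3}$ to $u_{be_2}$ then show that $u$ is a multiple of some $\Gamma_2(t)$.

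Apply Parseval's identity to $p_2$ and the polynomials $q(y_2)$ of degree below $b$. As in Lemma \ref{lem:line}, an $\X$-basis of $U$ that contains one $\Gamma_2(t)$ with $\varphi^2_b(t)\neq0$ must contain at least $b+1$ vectors from $\Gamma_2$. On the other hand,
\[
\ip{\Gamma_1(t_1)}{\Gamma_2(t)}=k_a\sum_{n<b}\varphi^2_n(t_1)\varphi^2_n(t)
\]
is a nonzero polynomial in $t$ of degree below $b$. For large $t_1$ it has a root $t_2$ near a zero of $\varphi^2_{b-1}$, and there $\varphi^2_b(t_2)\ne0$. An $\X$-basis of $U$ containing $\Gamma_1(t_1)$ and $\Gamma_2(t_2)$ would give this polynomial $b+1$ roots.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $d=4$, and let all variables be linear. If the adjacency graph has no triangle and has two disjoint edges, then \textup{(E)} fails.
\end{lemma}
\begin{proof}
The graph is bipartite. We may assume that it contains the edges $12$ and $34$, and contains neither $13$ nor $24$. In this proof we index coordinates by sets of variables. The vectors
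\[
\delta_\emptyset+\delta_2+\delta_4=\bpsi(0,1,0,1),\qquad\delta_1+\delta_3=\lim_{\tau\to\infty}\frac{\bpsi(\tau,0,\tau,0)}{\tau},\qquad\delta_{12}
\]
are orthogonal and lie in $\X$. Both
\[
\Gamma(s)=\bpsi(s,0,-s,-1)\qquad\text{and}\qquad u=\lim_{\tau\to\infty}\frac{\bpsi(0,-\tau,1,\tau)}{\tau}
\]
are orthogonal to all three, and $\ip{u}{\Gamma(s)}=s-1$.

Suppose that an $\X$-basis of $\R^\Lambda$ contains the three vectors, together with $u$ and $\Gamma(1)$. A member $v$ with $v_\emptyset v_1\ne0$ is finite and has $y_1\ne0$. Orthogonality to the three vectors makes it a multiple of some $\Gamma(s)$, and orthogonality to $u$ gives $s=1$. So $\sum_vv_\emptyset v_1$ has exactly one nonzero term. But this sum is the inner product of two columns of an orthogonal matrix.
\end{proof}

\subsection{Completion of the proof}
Suppose first that two variables in $H$, say $1$ and $2$, are not adjacent. There is no arrow between them, by Lemma \ref{lem:pairs}(c). Lemma \ref{lem:arrow} then shows that no arrow ends at $1$ or $2$. Given any other arrow $i\to j$, choose $k\in\{1,2\}\setminus\{i\}$. The same lemma gives $j\to k$, which is impossible. So there are no arrows at all. By Lemma \ref{lem:pairs}(d), $H=\{1,2\}$, and each linear variable $i$ occurs only in the index $e_i$. Thus $\Lambda$ is of type (V).

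Now suppose that any two variables in $H$ are adjacent. We claim that every adjacent pair contains $H$. Let $i\sim j$ and $k\in H\setminus\{i,j\}$. Lemma \ref{lem:arrow} gives $i\to k$ and $j\to k$. If $i$ is linear, this contradicts Lemma \ref{lem:triangle}. If $i\in H$, then $i\sim k$, and the triple $(j,i,k)$ contradicts that lemma. This proves the claim, and hence $|H|\le2$.

\emph{Case $H=\{1,2\}$.} If $d=2$, then $\Lambda$ is of type (R). If $d>2$, delete all linear variables except $3$. By Lemma \ref{lem:triangle} we cannot have both $3\to1$ and $3\to2$. Say $3\not\to2$. Then $\Lambda$ has the form excluded by Lemma \ref{lem:cone}.

\emph{Case $H=\{1\}$.} No two linear variables are adjacent, so $\Lambda$ is of type (S).

\emph{Case $H=\emptyset$.} The adjacency graph has no triangle, by Lemma \ref{lem:triangle}. It has no two disjoint edges, by deletion and Lemma \ref{lem:graph}. So all its edges share a variable, and $\Lambda$ is of type (S). \qed

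\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Appendix \ref{app:SV} treats types (S) and (V) for all densities. By Theorem \ref{thm:main}, only type (R) with $a_1,a_2\ge2$ remains. Let $W$ again be the span of the products of two elements of $P(\Lambda)$.

If $\bpsi(y)/|\bpsi(y)|$ belongs to an orthonormal basis $(u_l)$ in $\X$, then
\begin{equation}\label{eq:markov}
p(y)\le K(y)\int p\rho\qquad\text{for every nonnegative }p\in W.
\end{equation}
Indeed, write $p=\bpsi^TD\bpsi$. Then $\int p\rho=\tr D=\sum_lu_l^TDu_l$, and every term is nonnegative.

Let $\mathcal C\subset W^*$ be the closed convex cone generated by point evaluations. The Motzkin polynomial $y_1^4y_2^2+y_1^2y_2^4-3y_1^2y_2^2+1$ lies in $W$. It is nonnegative and is not a sum of squares \cite{Motzkin}. The sums of squares from $P(\Lambda)$ form a closed cone, so some functional $\mathcal L_1\notin\mathcal C$ is nonnegative on them. Integration against a Gaussian density gives a functional $\mathcal L_0$ in the interior of $\mathcal C$.

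The open segment from $\mathcal L_0$ to $\mathcal L_1$ contains a boundary point $\mathcal L$ of $\mathcal C$. This functional is strictly positive on nonzero squares, and we scale it so that $\mathcal L(1)=1$. A supporting hyperplane gives a nonzero, nonnegative $p\in W$ with $\mathcal L(p)=0$.

By smoothing finite sums of point masses, we obtain densities $\rho^{(n)}$ whose integrals converge to $\mathcal L$ on $W$. Their Gram matrices on $P(\Lambda)$ converge to a positive definite matrix, so their kernels are uniformly bounded on compact sets. Meanwhile $\int p\rho^{(n)}\to0$. For large $n$, \eqref{eq:markov} therefore fails throughout a ball on whose closure $p>0$. No optimal set meets this ball, and (E) fails. \qed

\section{Proof of Proposition \ref{prop:box}}\label{app:box}

In each of the first three variables choose two distinct classes $Z_i$ and $Y_i$ of real points, in the sense of Appendix \ref{app:R}. Pick $z_i\in Z_i$ and $x_i\in Y_i$, and put $Z_i'=Z_i\setminus\{z_i\}$ and $Y_i'=Y_i\setminus\{x_i\}$. Consider the four blocks
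\[
\{z_1\}\times Z_2'\times\{x_3\},\quad Z_1'\times\{x_2\}\times\{z_3\},\quad\{x_1\}\times\{z_2\}\times Z_3',\quad Y_1'\times Y_2'\times Y_3'.
\]
Any two of their points have distinct members of one class in some coordinate, so their rows are orthonormal. There are $a_1+a_2+a_3+a_1a_2a_3$ points. This is a fraction $1-\delta<1$ of $\prod_{i\le3}(a_i+1)$.

A product vector orthogonal to a whole block has a factor orthogonal to a whole side of that block. If it were orthogonal to all four blocks, one of its three factors would be orthogonal to two of the sets $\{z_i\}$, $Z_i'$, $\{x_i\}$, $Y_i'$. This is impossible, because those four conditions place the factor in the disjoint sets $Z_i'$, $\{z_i\}$, $Y_i'$, $\{x_i\}$, respectively. By compactness, every unit row is within distance $\theta$ of the span of the blocks, for some $\theta\in(0,1)$.

Multiply the blocks by one class of real points in each remaining variable. This gives $(1-\delta)N$ points with orthonormal rows. In any order they form an initial segment of \eqref{eq:greedy} on $\R^d$. Each of them lies in a tensor product of classes, which is an optimal set. By the tensor structure, every further row is within distance $\theta$ of their span. So every completion has $|\det\bs V|\le\theta^{\delta N}$. \qed

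\end{document}
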